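# A cubic summability law for tracking the Tikhonov trajectory of a monotone stochastic variational inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regularized recursive steplength stochastic approximation (RRSA) scheme of Yousefian, Nedić, and Shanbhag chooses its steplengths to minimize a bound on the mean-squared distance to the Tikhonov trajectory. We determine how far this distance can be reduced. We assume a monotone Lipschitz mapping, a known bound on the norm of a solution, one fresh unbiased sample of bounded variance per step, and regularization parameters $\eta_k\propto k^{-b}$ with $0<b<1/2$. First, we show that the RRSA bound has exact order $(k\eta_k^2)^{-2/3}$ and that the scheme converges almost surely. Next, let $\varepsilon_j$ be the mean-squared tracking error, averaged over $2^j\le k<2^{j+1}$ and divided by this order. Our main result is that, for every algorithm and every cube-summable sequence $\{\delta_j\}$, there is a single unconstrained problem in the plane on which $\varepsilon_j\ge\delta_j$ for all large $j$. This is sharp: when the steplength is driven by the observed growth of the norm of the iterates, the regularized iteration satisfies $\sum_j\varepsilon_j^3<\infty$ on every problem, in every dimension. Thus RRSA is minimax optimal up to a constant among all algorithms, and the gain that can be guaranteed problem by problem is exactly cube summability. Finally, no deterministic steplength sequence in the usual stable range achieves even $\varepsilon_j\to0$ on all problems.

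## 1 Introduction

We study the variational inequality $\mathrm{VI}(X,F)$, which asks for $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. Here $X\subseteq\mathbb R^n$ is closed and convex, and the monotone mapping $F(x)=\mathsf E[f(x,\xi)]$ is accessible only through samples. Given $\eta_k\downarrow0$, the *Tikhonov trajectory* $\{y_k\}$ consists of the solutions of $\mathrm{VI}(X,F+\eta_k\mathbf I)$. It converges to the least-norm solution whenever a solution exists (Facchinei and Pang 2003).

Regularized stochastic approximation (SA) follows this trajectory with one sample per step (Koshal, Nedić, and Shanbhag 2010). Yousefian, Nedić, and Shanbhag (2011) proposed to select the steplengths by minimizing a recursive bound on $\mathsf E\|x_{k+1}-y_k\|^2$. Their RRSA scheme is optimal for that bound. They gave no rate and left almost-sure convergence open. We ask whether the *actual* tracking error can be made smaller, by other steplengths or by any other use of the samples.

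SA with a moving target goes back to Dupač (1965). Cutler, Drusvyatskiy, and Harchaoui (2023) obtain a tracking error of order $(\Delta\nu^2/\mu^2)^{2/3}$ for small drift $\Delta$, noise level $\nu$ and strong convexity modulus $\mu$. With $\Delta\approx1/k$ and $\mu=\eta_k$, this predicts the rate $(k\eta_k^2)^{-2/3}$. The lower bounds for drifting problems of Besbes, Gur, and Zeevi (2015) and Madden, Becker, and Dall'Anese (2021) let the objective change over time. They do not apply here, since $F$ is fixed and an algorithm may sample ahead. Indeed, for a horizon $k$ known in advance, standard SA estimates the single point $y_k$ with the smaller error $O(1/(k\eta_k^2))$.

For whole regularization paths, Ndiaye et al. (2019) count grid points, and Dong, Grigas, and Gupta (2025) give upper bounds that improve with the smoothness of the path. Tarrès and Yao (2014) treat kernel least squares. Recent anytime guarantees for monotone problems (Kim and Alacaoglu 2026) concern accuracy for the original problem rather than distance to the trajectory. We know of no earlier lower bound, valid for all algorithms, for tracking the trajectory of a fixed monotone mapping from noisy evaluations.

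Under Assumptions 1 and 2 below, and with $\varepsilon_j$ the normalized block error defined in (2), we prove four results.

(i) The RRSA steplength has order $k^{-(2-b)/3}$, its error bound has order $(k\eta_k^2)^{-2/3}$, and its iterates converge almost surely.

(ii) Against any algorithm, any cube-summable sequence is eventually a lower bound for $\varepsilon_j$ on some fixed planar problem.

(iii) A data-driven steplength attains $\sum_j\varepsilon_j^3<\infty$ on every problem.

(iv) Deterministic steplengths with $0<\gamma_k\le1/(2(L+\eta_k))$, where $L$ is the Lipschitz constant, cannot attain $\varepsilon_j\to0$ on every problem.

Section 2 sets up the model and proves (i). Section 3 constructs the examples for (ii). Section 4 proves (iii) and (iv).

## 2 The rate of the recursive steplength scheme

Section 2.1 defines the problem class and the error measure, and records two basic inequalities. Section 2.2 applies them to RRSA.

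### 2.1 A model for tracking

Fix positive constants $L,R,\nu,\eta_1$. A *problem* is a pair $(X,f)$, in any dimension, that satisfies the following.

**Assumption 1**
(a) $X$ is closed and convex, and $F$ is monotone and $L$-Lipschitz on $X$.
(b) $\mathrm{VI}(X,F)$ is solvable, and its least-norm solution satisfies $\|x^*\|\le R$.
(c) $\mathsf E\|f(x,\xi)-F(x)\|^2\le\nu^2$ for all $x\in X$.

**Assumption 2** $\eta_k=\eta_1k^{-b}$ for $k\ge1$, where $0<b<1/2$.

We call $L,R,\nu,\eta_1,b$ the *parameters*. An *algorithm* knows $X$ and the parameters. At step $k$ it chooses a point of $X$, observes $f(\cdot,\xi_k)$ there for a fresh independent sample $\xi_k$, and reports an estimate $\hat y_k$ of $y_k$. Its choices are arbitrary measurable functions of its observations and of a random seed. The basic example is

$$x_{k+1}=\Pi_X\big(x_k-\gamma_k(f(x_k,\xi_k)+\eta_kx_k)\big),\qquad x_1=\Pi_X(0),\qquad \hat y_k=x_{k+1}.\tag{1}$$

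Let $\mathcal K_j=\{2^j,\dots,2^{j+1}-1\}$, and define

$$r_k=\Big(\frac{bR\nu^2}{k\eta_k^2}\Big)^{2/3},\qquad \varepsilon_j=\frac{1}{2^j\,r_{2^j}}\sum_{k\in\mathcal K_j}\mathsf E\|\hat y_k-y_k\|^2.\tag{2}$$

We also use

$$s_k=\frac{\nu^2}{\eta_k^2},\qquad v_k=\Big(\frac{b^2R^2}{k^2s_k}\Big)^{1/3},\qquad \bar\gamma_k=\frac{\eta_k}{2(\eta_k+L)^2}.$$

Since $b<1/2$, the sequence $r_k$ decreases to zero like $k^{-(2-4b)/3}$, and

$$r_k=s_kv_k=\Big(\frac{bR}{kv_k}\Big)^2,\qquad kv_k\to\infty,\qquad \frac{v_k}{\bar\gamma_k\eta_k}\to0.\tag{3}$$

Replacing $x$ by $x/R$, $f$ by $f/R$ and $\nu$ by $\nu/R$ leaves $\varepsilon_j$ unchanged. We therefore take $R=1$ in the constructions and proofs of Sections 3 and 4.

Recall that $\|y_k\|\le\|x^*\|$. Set $\eta_0=\eta_1$, $y_0=y_1$ and $d_k=\|y_k-y_{k-1}\|$. The first lemma is a form of the firm nonexpansiveness of resolvents. It shows that all motion of the trajectory is paid for by growth of its norm.

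**Lemma 1** The sequence $\|y_k\|$ is nondecreasing, and

$$d_k^2\le\frac bk\big(\|y_k\|^2-\|y_{k-1}\|^2\big),\qquad d_k\le R\,\frac{\eta_{k-1}-\eta_k}{\eta_k},\qquad d_k\le\frac{2bR}{k}.$$

*Proof.* Let $k\ge2$. Adding the variational inequalities for $y_{k-1}$ and $y_k$ and using monotonicity gives $(\eta_{k-1}y_{k-1}-\eta_ky_k)^T(y_k-y_{k-1})\ge0$. Equivalently,

$$d_k^2\le\frac{\eta_{k-1}-\eta_k}{\eta_{k-1}+\eta_k}\big(\|y_k\|^2-\|y_{k-1}\|^2\big).$$

The fraction equals $\tanh(\frac b2\log\frac k{k-1})\le b/k$. The other two bounds follow from $\|y_k\|^2-\|y_{k-1}\|^2\le2Rd_k$. □

Let $\mathcal F_k$ be the history before $\xi_k$ is drawn. For scheme (1), put $V_k=\|x_{k+1}-y_k\|^2$ and $u_k=\gamma_k\eta_k$. Note that $V_0\le R^2$. The next lemma is the basic estimate of Yousefian, Nedić, and Shanbhag (2011), with the true drift $d_k$ retained and random steplengths allowed.

**Lemma 2** Let $\gamma_k\in(0,\bar\gamma_k]$ be $\mathcal F_k$-measurable, and let $q_k=1-2u_k+\gamma_k^2(\eta_k+L)^2$. Then

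$$\mathsf E[V_k\mid\mathcal F_k]\le\Big(1-\frac{u_k}2\Big)V_{k-1}+q_k\Big(1+\frac1{u_k}\Big)d_k^2+s_ku_k^2\le\Big(1-\frac{u_k}2\Big)V_{k-1}+\frac{d_k^2}{u_k}+s_ku_k^2.\tag{4}$$

*Proof.* The mapping $F+\eta_k\mathbf I$ is $\eta_k$-strongly monotone and $(\eta_k+L)$-Lipschitz, and $y_k$ is a fixed point of the noiseless step. Since the projection is nonexpansive and the sample is unbiased,

$$\mathsf E[V_k\mid\mathcal F_k]\le q_k\|x_k-y_k\|^2+\gamma_k^2\nu^2.$$

Now use $\|x_k-y_k\|^2\le(1+u_k)V_{k-1}+(1+1/u_k)d_k^2$ and $q_k(1+u_k)\le(1-\frac32u_k)(1+u_k)\le1-u_k/2$. □

### 2.2 Convergence of the RRSA scheme

Let $M_k=R^2(\eta_{k-1}-\eta_k)^2/\eta_k^2$ and $e_1=R^2$. The RRSA steplength $\gamma_k$ is the minimizer in

$$e_{k+1}=\min_{0<\gamma\le\bar\gamma_k}\Big\{\Big(1-\frac{\gamma\eta_k}2\Big)e_k+q_k(\gamma)M_k\Big(1+\frac1{\gamma\eta_k}\Big)+\nu^2\gamma^2\Big\}.\tag{5}$$

The original rule solves the cubic first-order equation of this convex problem, and its analysis requires admissible roots. When the roots are admissible, the two definitions agree. By Lemmas 1 and 2, $\mathsf E[V_k]\le e_{k+1}$.

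**Proposition 1** Let Assumptions 1 and 2 hold. The RRSA scheme satisfies

$$\gamma_k\sim\Big(\frac{2b^2R^2}{\nu^2k^2\eta_k}\Big)^{1/3},\qquad e_{k+1}\sim3\cdot2^{1/3}\,r_k,$$

and $x_k\to x^*$ almost surely.

*Proof.* Substitute $\gamma\eta_k=v_kz$. We have $M_k\sim b^2R^2/k^2$, and $q_k(\gamma)(1+\gamma\eta_k)\to1$ uniformly over admissible $\gamma$. By (3), the expression in braces in (5) equals

$$\Big(1-\frac{v_kz}2\Big)e_k+\frac{v_kz}2\,r_kH(z)(1+o(1)),\qquad H(z)=\frac2{z^2}+2z,\tag{6}$$

uniformly in $z$. The function $H$ has minimum $H_*=3\cdot2^{1/3}$ at $z_*=2^{1/3}$, and $z_*$ is admissible for large $k$. Put $\rho_k=e_k/r_{k-1}$, and note that $1\le r_{k-1}/r_k=1+o(v_k)$.

Choosing $z=z_*$ gives

$$\rho_{k+1}\le\Big(1-\frac{v_kz_*}2(1+o(1))\Big)\rho_k+\frac{v_kz_*}2H_*(1+o(1)).$$

Since $\sum_kv_k=\infty$, it follows that $\limsup_k\rho_k\le H_*$.

Next, fix $0<h<h'<H_*$ and let $z_k$ be the minimizer. For large $k$,

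$$\rho_{k+1}\ge\rho_k+\frac{v_kz_k}2\Big(\frac{h'}{H_*}H(z_k)-\rho_k\Big).$$

If $\rho_k\ge h$, the right side is a convex combination of numbers that are at least $h$. If $\rho_k<h$, the increment is at least $v_k(h'-h)/H_*$, because $zH(z)\ge2$. Hence $\rho_k\ge h$ eventually, and so $\rho_k\to H_*$.

Comparing (6) at $z_k$ and at $z_*$ now yields $z_k(H(z_k)-H_*)\le o(1)\,(1+z_kH(z_k))$. The continuous function $z(H(z)-H_*)/(1+zH(z))$ vanishes only at $z_*$ and tends to one at $0$ and at $\infty$. Thus $z_k\to z_*$, which is the claim about $\gamma_k$.

Finally, the last two terms of (4) are $O(v_kr_k)=O(\sqrt{r_k}/k)$, hence summable. So $V_k$ plus the tail of this series is a nonnegative supermartingale, and $V_k$ converges almost surely. The limit is zero because $\mathsf E[V_k]\to0$. Since $y_k\to x^*$, the proof is complete. □

## 3 A lower bound for all algorithms

In Section 3.1 we build planar problems whose trajectories oscillate in every block $\mathcal K_j$. In Section 3.2 we show that no algorithm can follow the oscillations. Hiding independent signs in disjoint cells is a standard device in nonparametric statistics; see Castro, Willett, and Nowak (2005) for adaptive sampling, and Antos, Györfi, and Kohler (2000) for bounds on one fixed instance. The task here is to place infinitely many scales of cells on a single bounded Tikhonov trajectory while keeping the mapping monotone.

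### 3.1 A family of planar problems

Let $\delta_j\ge0$ satisfy $\sum_{j\ge1}\delta_j^3\le1$. Define

$$\mu_j=\eta_{2^j},\quad N_j=\frac{2^j\mu_j^2}{\nu^2},\quad \theta_j=\frac b{16}(\delta_j^3+j^{-2}),\quad m_j=\big\lceil(b\theta_jN_j)^{1/3}\big\rceil,\quad a_j=\frac{\sqrt{b\theta_j}}{28\,m_j}.$$

Then $\theta_j\le b/8$ and $\sum_j\theta_j<1/2$. Both $N_j$ and $1/\mu_j$ grow geometrically, and $b\theta_j\ge b^2/(16j^2)$. We can therefore choose $j_0$, depending only on the parameters, so that for all $j\ge j_0$,

$$32j^2\mu_j\le L,\qquad b\theta_jN_j\ge1,\qquad m_j\le2^j/4,\qquad \sum_{l\ge j_0}e^{-m_l/20}\le\frac12.\tag{7}$$

For $j\ge j_0$, let $T_j=1-\sum_{l\ge j}\theta_l$ and $I_j=[T_j,T_{j+1}]\subset[1/2,1]$. For $t\in I_j$, set

$$\kappa(t)=2^j\Big(1+\frac{t-T_j}{\theta_j}\Big),\qquad \lambda(t)=t\,\eta_1\kappa(t)^{-b}.$$

Extend $\lambda$ by the constant $\lambda(T_{j_0})$ to the left of $T_{j_0}$ and by zero on $[1,\infty)$. The result is continuous. For $k\in\mathcal K_j$, the point $t_k=T_j+\theta_j(k-2^j)/2^j$ satisfies $\lambda(t_k)=\eta_kt_k$.

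Split $I_j$ into $m_j$ cells with half-width $h_j=\theta_j/(2m_j)$ and centers $c_{j,i}$. Let $\beta(t)=\min\{1,\,2\max\{1-|t|,0\}\}$. For signs $\sigma_{j,i}\in\{-1,1\}$, define

$$g_\sigma(t)=\sum_{j\ge j_0}\sum_{i=1}^{m_j}\sigma_{j,i}\,\mu_ja_j\,\beta\Big(\frac{t-c_{j,i}}{h_j}\Big).$$

Let $p=(2,0)$ and $\mathbf e=(0,1)$. For $x\in\mathbb R^2$, write $\varrho=\|x-p\|$, $\mathbf n=(x-p)/\varrho$ and $\tau=2-\varrho$. Our problems have $X=\mathbb R^2$ and

$$F_\sigma(x)=\lambda(\tau)\,\mathbf n-g_\sigma(\tau)\,\mathbf e,\qquad f(x,\xi)=F_\sigma(x)+\nu\xi\,\mathbf e,\qquad \xi\sim N(0,1),\tag{8}$$

with $F_\sigma=0$ on the disc $\varrho\le1$.

**Lemma 3** For every $\sigma$, problem (8) satisfies Assumption 1.

*Proof.* Part (c) is clear, and part (b) holds because $F_\sigma(1,0)=0$. The mapping is continuous. Outside the disc and off countably many circles centered at $p$, its Jacobian is

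$$J=-\lambda'(\tau)\,\mathbf n\mathbf n^T+\frac{\lambda(\tau)}{\varrho}(\mathbf I-\mathbf n\mathbf n^T)+g_\sigma'(\tau)\,\mathbf e\,\mathbf n^T.$$

A segment meets these circles in countably many points. It therefore suffices to show that $\omega^TJ\omega\ge0$ for all $\omega$ and that $\|J\|\le L$. For $\tau<T_{j_0}$ only the middle term is present, and both claims hold.

Let $\tau\in I_j$, and omit the index $j$. Writing $\eta=\eta_1\kappa(\tau)^{-b}\in[\mu/2,\mu]$, we have

$$-\lambda'(\tau)=\eta\Big(\frac{b\,\tau\,2^j}{\theta\,\kappa(\tau)}-1\Big).$$

Since $\tau$ and $2^j/\kappa(\tau)$ lie in $[1/2,1]$ and $b/\theta\ge8$,

$$\frac{\mu b}{16\theta}\le-\lambda'\le\frac{\mu b}\theta,\qquad \frac\mu6\le\frac\lambda\varrho\le\mu,\qquad |g_\sigma'|\le\frac{2\mu a}{h}=\frac\mu7\sqrt{\frac b\theta}.$$

With $\omega_n=\mathbf n^T\omega$, and using $b/(32\theta)\ge1/6$, we obtain

$$\frac{\omega^TJ\omega}\mu\ge\frac b{32\theta}\,\omega_n^2+\frac16\|\omega\|^2-\frac17\sqrt{\frac b\theta}\,|\omega_n|\,\|\omega\|\ge0,$$

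because $1/49\le4/(32\cdot6)$. Moreover, $\|J\|\le2\mu b/\theta\le32j^2\mu\le L$. □

Define the disjoint groups of indices $\mathcal G_{j,i}=\{k\in\mathcal K_j:|t_k-c_{j,i}|\le h_j/4\}$. The points $t_k$ have spacing $\theta_j/2^j$, so (7) gives

$$|\mathcal G_{j,i}|\ge\Big\lfloor\frac{2^j}{4m_j}\Big\rfloor\ge\frac{2^j}{8m_j}.\tag{9}$$

**Lemma 4** For $k\in\mathcal G_{j,i}$, the trajectory of problem (8) satisfies $\sigma_{j,i}\,\mathbf e^Ty_k\ge a_j/3$.

*Proof.* Omit the indices $j,i$, and note that $\mu/2\le\eta_k\le\mu$. The equation $F_\sigma(x)+\eta_kx=0$ reads

$$\big(\lambda(\tau)+\eta_k(2-\tau)\big)\,\mathbf n=(-2\eta_k,\ g_\sigma(\tau)).\tag{10}$$

Since $a^2\le h/4$, the function $g_\sigma$ equals $\sigma\mu a$ on $[t_k-a^2,t_k]$. Put $S=(4\eta_k^2+\mu^2a^2)^{1/2}$, so that $0\le S-2\eta_k\le\eta_ka^2$.

The function $\lambda(t)-\eta_kt$ vanishes at $t_k$. As $\lambda$ is nonincreasing, it is at least $\eta_ka^2$ at $t_k-a^2$. Hence it equals $S-2\eta_k$ at some $\tau$ in between. This $\tau$, together with $\mathbf n=(-2\eta_k,\sigma\mu a)/S$, solves (10). By uniqueness, $y_k=p+(2-\tau)\mathbf n$. Finally, $2-\tau\ge1$ and $S\le3\mu$. □

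### 3.2 The tracking error of an arbitrary algorithm

**Proposition 2** Let Assumption 2 hold. There are an absolute constant $c>0$ and an index $j_0$, depending only on the parameters, with the following property. For every algorithm and every nonnegative sequence with $\sum_j\delta_j^3\le1$, there is a problem with $X=\mathbb R^2$ and additive Gaussian noise such that:

(a) $\varepsilon_j\ge c\,\delta_j$ for all $j\ge j_0$.

(b) Almost surely, $2^{-j}\sum_{k\in\mathcal K_j}\|\hat y_k-y_k\|^2\ge c\,\delta_j\,r_{2^j}$ for all large $j$.

*Proof.* Run the algorithm on problem (8) with independent uniform signs, and let $\mathbb P$ be the joint law. Set $\hat\sigma_{j,i}=1$ if $\mathbf e^T\hat y_k>0$ for more than half of the indices $k\in\mathcal G_{j,i}$, and $\hat\sigma_{j,i}=-1$ otherwise. Let $\mathcal E_j$ be the event that fewer than $m_j/4$ of the guesses $\hat\sigma_{j,i}$ are wrong. It depends only on the signs, the seed and the first $2^{j+1}$ observations.

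Fix $j\ge j_0$. Let $\mathbb Q$ be the law of the same experiment with $g_\sigma$ replaced by zero on $I_j$. Under $\mathbb Q$, the signs of block $j$ are independent of the guesses. Hoeffding's inequality gives $\mathbb Q(\mathcal E_j)\le e^{-m_j/8}$.

Given the signs, the seed and the past, the two laws of an observation differ only by a shift in the mean of its second coordinate. This shift is at most $\mu_ja_j$, and that coordinate is Gaussian with variance $\nu^2$. Each conditional likelihood ratio therefore has second moment at most $\exp(\mu_j^2a_j^2/\nu^2)$ under $\mathbb Q$. By successive conditioning, the likelihood ratio $\Lambda$ of the first $2^{j+1}$ observations satisfies $\mathsf E_{\mathbb Q}[\Lambda^2]\le\exp(2N_ja_j^2)$. Since $N_ja_j^2\le m_j/784$, the Cauchy–Schwarz inequality yields

$$\mathbb P(\mathcal E_j)\le\exp\Big(-\frac{m_j}{16}+\frac{m_j}{784}\Big)\le e^{-m_j/20}.$$

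By (7) and Fubini's theorem, there is one choice of $\sigma$ for which

$$\sum_{j\ge j_0}\mathbb P(\mathcal E_j\mid\sigma)\le\frac12.\tag{11}$$

Fix this $\sigma$. If $\hat\sigma_{j,i}$ is wrong, Lemma 4 shows that $\|\hat y_k-y_k\|\ge a_j/3$ for at least half of $\mathcal G_{j,i}$. Outside $\mathcal E_j$, (9) therefore gives

$$2^{-j}\sum_{k\in\mathcal K_j}\|\hat y_k-y_k\|^2\ge\frac{m_j}4\cdot\frac1{16m_j}\cdot\frac{a_j^2}9=\frac{a_j^2}{576}.$$

By (7), $m_j\le2(b\theta_jN_j)^{1/3}$. Since $r_{2^j}=b^{2/3}N_j^{-2/3}$,

$$a_j^2\ge\frac{(b\theta_j)^{1/3}N_j^{-2/3}}{56^2}\ge\frac{\delta_j\,r_{2^j}}{16^{1/3}\,56^2}.$$

Part (a) follows because each probability in (11) is at most $1/2$. Part (b) follows from (11) and the Borel–Cantelli lemma. □

**Remark on the exponent:** In block $j$ the trajectory advances radially by about $\theta_j$, and boundedness requires $\sum_j\theta_j<\infty$. Monotonicity permits a sideways motion of the much larger length $\sqrt{\theta_j}$, and the resulting error is of order $\theta_j^{1/3}r_{2^j}$. That a bounded Tikhonov trajectory can have infinite length is known from examples of Torralba and of Bolte and Pauwels; see Bolte and Pauwels (2022).

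## 4 A data-driven steplength scheme

Section 4.1 shows that iteration (1) attains the bound of Proposition 2 if its steplength responds to the iterates. Section 4.2 shows that such feedback is necessary.

### 4.1 A steplength driven by norm growth

By Lemma 1, the trajectory can move quickly only while its norm grows, and this growth is visible in the iterates. We therefore start each block with a reduced steplength and raise it as growth is observed.

**Norm-driven SA scheme:** Use (1) with $\gamma_1=\bar\gamma_1$. For $j\ge1$, $K=2^j$ and $k\in\mathcal K_j$, set

$$\chi_k=\min\Big\{1,\ \frac1{j^2}+\frac{\max_{K\le i\le k}\|x_i\|^2-\|x_K\|^2}{R^2}\Big\},\qquad \gamma_k=\min\Big\{\bar\gamma_k,\ \frac{v_K\,\chi_k^{1/3}}{\eta_k}\Big\}.$$

The scheme needs no additional samples. The summation in Step 3 below is adapted from the analysis of self-tuning learning rates (Auer, Cesa-Bianchi, and Gentile 2002).

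**Proposition 3** Let Assumptions 1 and 2 hold, and let $\Delta_j=(\|y_{2^{j+1}-1}\|^2-\|y_{2^j-1}\|^2)/R^2$. There is an index $j_1\ge2$, depending only on the parameters, such that the norm-driven scheme satisfies

$$\varepsilon_j\le\frac9b\big(\Delta_j+j^{-2}\big)^{1/3}\qquad\text{for all }j\ge j_1.$$

In particular, $\sum_{j\ge j_1}\varepsilon_j^3\le2(9/b)^3$. Moreover, $x_k\to x^*$ almost surely.

*Proof.* Write $K=2^j$, $v=v_K$ and $r=r_K$. Constants $C$ and thresholds on $j$ depend only on the parameters. For large $j$, (3) shows that $u_k=v\chi_k^{1/3}$ on $\mathcal K_j$. Thus $u_k$ is nondecreasing on the block, and $vj^{-2/3}\le u_k\le v$. Also $d_k^2\le4v^2r$ and $s_k\le2s_K=2r/v$.

*Step 1: a crude bound.* By (4),

$$\mathsf E[V_k\mid\mathcal F_k]\le\Big(1-\frac{vj^{-2/3}}2\Big)V_{k-1}+6j^{2/3}vr.\tag{12}$$

Hence

$$\mathsf E[V_{2K-1}]\le\exp(-Kvj^{-2/3}/2)\,\mathsf E[V_{K-1}]+12j^{4/3}r.$$

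The quantity $Kv=b/\sqrt r$ grows geometrically in $j$, and $r_K\le2r_{2K}$. On the finitely many initial blocks, (4) bounds $\mathsf E[V_k]$ by a constant. Induction on $j$ therefore gives

$$\mathsf E[V_{K-1}]+\mathsf E[V_{2K-1}]\le Cj^{4/3}r.\tag{13}$$

*Step 2: the iterates reveal the growth of the norm.* Let $\zeta=j^{-2}/12$, and let $\mathcal A_j$ be the event that $V_k\le\zeta^2$ for $K-1\le k\le2K-1$. By (12), the process $V_k+6j^{2/3}vr\,(2K-1-k)$ is a nonnegative supermartingale on this range. The maximal inequality, (13) and $Kvr=b\sqrt r$ give

$$\mathbb P(\mathcal A_j^c)\le Cj^6\sqrt r.\tag{14}$$

This is summable in $j$, which proves almost-sure convergence.

Put $D_k=\|y_k\|^2-\|y_{K-1}\|^2$. This sequence increases from $0$ to $\Delta_j\le1$, with increments at most $2d_k\le2/K$. On $\mathcal A_j$ we have $\big|\|x_i\|^2-\|y_{i-1}\|^2\big|\le3\zeta$ for $i\in\mathcal K_j$. So $\max_{K\le i\le k}\|x_i\|^2-\|x_K\|^2$ is within $6\zeta=j^{-2}/2$ of $D_{k-1}$. Once $2/K\le j^{-2}/2$, it follows that on $\mathcal A_j$,

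$$D_k\le\chi_k\le\Delta_j+\tfrac32j^{-2}\qquad\text{for all }k\in\mathcal K_j.\tag{15}$$

*Step 3: summation.* Divide (4) by the $\mathcal F_k$-measurable quantity $u_k$, take expectations, and sum over $\mathcal K_j$. Since $1/u_k$ is nonincreasing on the block, the terms involving $V_k/u_k$ telescope to give

$$\frac12\sum_{k\in\mathcal K_j}\mathsf E[V_{k-1}]\le\frac{j^{2/3}}v\,\mathsf E[V_{K-1}]+\mathsf E[Z],\qquad Z=\sum_{k\in\mathcal K_j}\Big(\frac{d_k^2}{u_k^2}+s_ku_k\Big).\tag{16}$$

We always have $Z\le6j^{4/3}Kr$. On $\mathcal A_j$, Lemma 1, (15) and $v^{-2}=K^2r/b^2$ give

$$\sum_{k\in\mathcal K_j}\frac{d_k^2}{u_k^2}\le\frac{Kr}b\sum_{k:\,D_k>0}\frac{D_k-D_{k-1}}{D_k^{2/3}}\le\frac{3Kr}b\,\Delta_j^{1/3},$$

$$\sum_{k\in\mathcal K_j}s_ku_k\le2Kr\big(\Delta_j+\tfrac32j^{-2}\big)^{1/3}.$$

Combining these bounds with (13), (14) and (16), we find

$$\varepsilon_j\le\frac6b\Delta_j^{1/3}+4\big(\Delta_j+\tfrac32j^{-2}\big)^{1/3}+Cj^8\big(\sqrt r+1/K\big).$$

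The last term decays geometrically in $j$, and $4(3/2)^{1/3}<2.3/b$. This proves the bound on $\varepsilon_j$. The bound on the sum follows from $\sum_j\Delta_j\le1$. □

**Corollary 1** Let Assumption 2 hold, and consider the problems satisfying Assumption 1.

(a) For every algorithm and all $j\ge j_0$, the supremum of $\varepsilon_j$ over problems is at least $c$. For RRSA it is at most $3\cdot2^{1/3}+o(1)$.

(b) For $q>0$, some algorithm has $\sum_j\varepsilon_j^q<\infty$ on every problem if and only if $q\ge3$.

(c) For a positive sequence $\{\delta_j\}$, some algorithm has $\liminf_j\varepsilon_j/\delta_j=0$ on every problem if and only if $\sum_j\delta_j^3=\infty$.

*Proof.* For (a), use Proposition 1, and Proposition 2 with a single nonzero $\delta_j=1$. The "if" parts of (b) and (c) follow from Proposition 3. For the "only if" parts, apply Proposition 2 to a small multiple of $j^{-1/q}$ and of $\delta_j$, respectively. □

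Since $j$ is of order $\log k$, part (c) locates the threshold on a fixed problem. A block error of $o(r_k(\log k)^{-1/3})$ can always be reached along a subsequence of blocks. A block error of $O(r_k(\log k)^{-\alpha})$ with $\alpha>1/3$ cannot be guaranteed even along a subsequence.

### 4.2 A limitation of deterministic steplengths

Let $P_0$ be the problem with $X=\mathbb R$ and $f(x,\xi)=\nu\xi$, where $\xi\sim N(0,1)$. A deterministic rule that outperforms the RRSA rate on $P_0$ must be much worse elsewhere.

**Proposition 4** Let Assumption 2 hold, and run (1) with deterministic steplengths $0<\gamma_k\le1/(2(L+\eta_k))$. If $\liminf_j\varepsilon_j=0$ on $P_0$, then $\limsup_j\varepsilon_j=\infty$ on some noiseless problem with $X=\mathbb R$.

*Proof.* Write $K=2^j$ and $U_j=\sum_{k\in\mathcal K_j}u_k$. Note that $u_k\le1/2$.

*Step 1: the steplengths must be small.* On $P_0$, the error $W_k=\mathsf E[x_{k+1}^2]$ obeys $W_k=(1-u_k)^2W_{k-1}+s_ku_k^2$. Induction gives $0<W_k\le s_k$ for $k\ge1$. Minimizing over $u_k$ gives $1/W_k\le1/W_{k-1}+1/s_k$ for $k\ge2$. Hence $\log(W_{2K-1}/W_{K-1})\le C'j$ for a constant $C'$. Furthermore,

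$$\log\frac{W_k}{W_{k-1}}=2\log(1-u_k)-\log\Big(1-\frac{s_ku_k^2}{W_k}\Big)\ge-3u_k+\frac{s_ku_k^2}{W_k}.$$

Summing over the block and applying the Cauchy–Schwarz inequality,

$$s_KU_j^2\le\sum_{k\in\mathcal K_j}\frac{s_ku_k^2}{W_k}\sum_{k\in\mathcal K_j}W_k\le(3U_j+C'j)\,Kr_K\,\varepsilon_j.$$

By (3), $U_j\le C'j+4b\,\varepsilon_j/\sqrt{r_K}$. Put $\bar U_j=\max\{U_j,j\}$. Along some infinite set $\mathcal J$ of blocks we then have $\bar U_j^2r_K\to0$, and in particular $\bar U_j/K\to0$.

*Step 2: a problem with short bursts of motion.* For $i\ge1$, let $A_i=1-2^{-i}$ and $\ell_i=2^{-i-2}$. Choose $j_1<j_2<\cdots$ in $\mathcal J$ so that, with $K=2^{j_i}$ and $\bar U=\bar U_{j_i}$,

$$\frac1{\ell_i}\le\bar U\le\frac K8,\qquad \frac{\ell_i}{\bar U^2r_K}\ge i,\qquad \eta_K\le L\ell_i,$$

and so that all values of $\eta_k$ on block $j_{i+1}$ are at most half of those on block $j_i$.

Split $\mathcal K_{j_i}$ into $1/\ell_i$ windows of equal length. One window $\mathcal W_i=\{k_i,\dots,k_i'\}$ has $\sum_{k\in\mathcal W_i}u_k\le\ell_i\bar U$. Let $A_i'=A_i(k_i'/k_i)^b$, so that $A_i'\le A_i+\ell_i\le A_{i+1}-\ell_i$.

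Define $F=-A_i\eta_{k_i}$ on $[A_i,A_i']$, and interpolate linearly between these intervals. Let $F$ be constant to the left of $A_1$ and zero on $[1,\infty)$. Then $F$ is nondecreasing and $L$-Lipschitz, with $x^*=1$. Its trajectory is nonnegative and nondecreasing, and $y_k=A_i(k/k_i)^b$ on $\mathcal W_i$.

*Step 3: the iterates lag behind.* Let $m=\lfloor K/(8\bar U)\rfloor$, so that $K/(16\bar U)\le m\le\ell_iK/8$. Call $k\in\mathcal W_i$ *slow* if $k-m\in\mathcal W_i$ and $\sum_{l=k-m+1}^ku_l\le1/2$.

At least $7\ell_iK/8$ indices meet the first condition. Their trailing sums total at most $m\ell_i\bar U\le\ell_iK/8$, so at most $\ell_iK/4$ of them violate the second. Hence at least $\ell_iK/2$ indices are slow.

The map $x\mapsto x-\gamma_l(F(x)+\eta_lx)$ is nondecreasing and fixes $y_l$. Since $x_1=0$, induction gives $x_{l+1}\le y_l$ for all $l$. For a slow index $k$, the iterates are therefore dominated by the iteration restarted at $\bar x_{k-m+1}=y_{k-m}$. Up to step $k$, the restarted sequence stays in $[A_i,A_i']$ and obeys $\bar x_{l+1}=(1-u_l)\bar x_l+u_ly_l$. Consequently,

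$$y_k-x_{k+1}\ge(y_k-y_{k-m})\prod_{l=k-m+1}^k(1-u_l)\ge\frac{bm}{4K}\cdot\frac12\ge\frac b{128\,\bar U}.$$

It follows that

$$\varepsilon_{j_i}\ge\frac{\ell_i\,b^2}{2\cdot128^2\,\bar U^2r_K}\ge\frac{b^2\,i}{2\cdot128^2}\to\infty.\qquad\square$$

RRSA has bounded $\varepsilon_j$ on every problem, so Proposition 4 shows that its $\varepsilon_j$ stays bounded away from zero on $P_0$. Within deterministic steplengths in this range, its rate thus cannot be improved even problem by problem.

**Remark on scope:** The constants in Propositions 2 and 3 are not optimized. The mappings (8) are not gradients, and we do not determine the summability exponent for convex minimization in a fixed dimension. All rates concern the distance to $y_k$; no rate for the distance to $x^*$ is claimed.
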